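# Near-Optimality of Data Splitting for Evaluating Learned Policies in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a tabular episodic MDP with horizon $H$ and minimal logging occupancy $d_m$, a fixed policy can be evaluated to accuracy $\epsilon$ from $\widetilde O(H^2/d_m\epsilon^2)$ episodes. Local uniform convergence evaluates *all* nearly empirically optimal policies from $\widetilde O(H^3/d_m\epsilon^2)$ episodes. We ask what it costs to evaluate just *one* such policy, chosen by the learner to be as easy to evaluate as possible. If its empirical value must be within $\epsilon_{\rm opt}\le\sqrt H\epsilon$ of the empirical optimum, the answer for small $\epsilon$ is

$$\frac{H^2}{d_m\epsilon^2}\cdot\min\Big\{H,\ \Big(\frac{H\epsilon^2}{\epsilon_{\rm opt}^2}\Big)^{1/3}\Big\}$$

episodes, up to logarithmic and $H^{o(1)}$ factors. The better of data splitting and the plug-in estimator attains this rate. Our main result is the lower bound, which covers every procedure. For each $\alpha>0$ it holds within a factor $H^{\alpha}$ with two actions and quasi-polynomially many states. In particular, no correction of the winner's curse improves the exponent $3$ for evaluating the empirically optimal policy.

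## 1 Introduction

An offline reinforcement learning (RL) study usually ends with two outputs: a policy, and a number that says how good the policy is. Both come from one dataset. Optimizing on the data inflates the apparent value of the chosen policy, an effect known as the optimizer's curse or winner's curse (Smith and Winkler, 2006).

Yin, Bai and Wang (2020) control this effect through uniform convergence in offline policy evaluation (OPE). Their *local class* consists of the policies within $\epsilon_{\rm opt}$ of optimal in the empirical MDP. For small $\epsilon_{\rm opt}$, the plug-in estimator evaluates this whole class with $\widetilde O(H^3/d_m\epsilon^2)$ episodes and no data splitting. This is $H$ times the cost of evaluating a fixed policy.

**The motivation.** Uniform convergence is governed by the worst member of the local class. A learner deploys only one member, and may choose both that member and the estimator. So we ask:

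> How hard is it to evaluate the *easiest* policy in the local class?

The question is open even at $\epsilon_{\rm opt}=0$. The $\Omega(H^3/d_m\epsilon^2)$ lower bound of Yin, Bai and Wang (2020, Theorem 3.8) concerns the class of all deterministic policies. It rests on the fact that evaluating every policy identifies a good one. Knowing the value of one learned policy identifies nothing, so that argument does not apply. Moreover, the usual hard instances consist of independent bandit problems, and for such problems the winner's curse can be removed almost entirely (Section 6). One might therefore expect $H^2$ to be the right rate.

**Our contribution.** Write $N=nd_m$ for a dataset of $n$ episodes.

- Holding out a fraction $\rho\in[1/H,1/2]$ of the episodes gives a policy in the local class of radius $\widetilde O(\rho\sqrt{H^3/N})$, together with its value to within $\widetilde O(\sqrt{H^2/\rho N})$ (Theorem 3.1).
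- No procedure improves both quantities by a power of $H$, for any $\rho$ (Theorem 3.2). This is the main result.
- The horizon exponent of the episode complexity therefore moves continuously from $3$ to $2$ as $\epsilon_{\rm opt}$ grows from $\epsilon/H$ to $\sqrt H\epsilon$. It equals $7/3$ at $\epsilon_{\rm opt}=\epsilon$ (Corollary 4.1).
- The exponent $3$ in local uniform OPE is optimal among all estimators, even at radius zero (Corollary 4.2).

**Related work.** Three lines of work are closest.

**1. Pointwise and uniform OPE.** The $H^2$ rate for a fixed policy is due to Yin and Wang (2020). Yin and Wang (2021) extend local uniform convergence to time-homogeneous MDPs and prove a lower bound for model-based estimators over the global class. Neither paper bounds from below the cost of evaluating a single learned policy beyond the pointwise rate.

**2. Correcting the winner's curse.** Mannor et al. (2007) describe the optimization bias in MDPs and propose a validation sample. Ito et al. (2018), Gupta and Rusmevichientong (2021) and Gupta, Huang and Rusmevichientong (2021) debias the in-sample value of a linear optimization problem without holding out data. Their strongest guarantees require stability or weak coupling. Jain et al. (2026) avoid splitting in a high-dimensional model by an Onsager correction. Our lower bound limits what any such correction can achieve for general dynamic programs.

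**3. Inference after selection.** Estimating the mean of a selected population is a classical problem (Sackrowitz and Samuel-Cahn, 1986; Andrews et al., 2024). With $K$ populations, a union bound shows that selection costs at most a factor $O(\sqrt{\log K})$. A bandit construction would thus need exponentially many state-action pairs to produce our gap, which would then be hidden by the $\widetilde O$ notation. Fithian et al. (2014) show that data splitting is typically inadmissible. Bastani et al. (2025) choose policies with their later statistical significance in mind. Nachum et al. (2025) prove lower bounds specific to $k$-fold cross-validation. We know of no earlier lower bound for all procedures that gives a polynomial gap on problems of quasi-polynomial size.

## 2 Problem setup and method

We consider a time-inhomogeneous MDP $M$ with $S$ states, $A$ actions, horizon $H$, transitions $P_h$, mean rewards $r_h$ and initial distribution $d_1$. A policy $\pi$ has value functions $V^\pi_h,Q^\pi_h$ and value $v^\pi=\langle d_1,V_1^\pi\rangle$. A *cell* is a triple $c=(h,s,a)$, and $d^\pi_c$ is the probability that $\pi$ visits it. The data are $n$ independent episodes from a logging policy $\mu$.

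The empirical MDP uses the empirical initial distribution, and the empirical transitions and mean rewards of each cell. Its values $\widehat V_h^\pi$ and $\widehat v^\pi$ are the plug-in (OPEMA) estimates of Yin, Bai and Wang (2020). Let $\widehat\pi^\star$ be the deterministic policy given by backward induction in the empirical MDP, with a fixed tie-breaking rule.

### 2.1 The planning and evaluation problem

A *procedure* maps the data, possibly at random, to a policy $\widehat\pi$ and a number $\widehat z$. The policy may be stochastic. We define

$$\text{slack}=\widehat v^{\widehat\pi^\star}-\widehat v^{\widehat\pi},\qquad \text{error}=|\widehat z-v^{\widehat\pi}|.$$

The slack is always measured on all $n$ episodes. It is the optimization error in Theorem 4.1 of Yin, Bai and Wang (2020). Their local class is

$$\Pi_1(\epsilon_{\rm opt})=\{\pi:\ \|\widehat V_h^{\widehat\pi^\star}-\widehat V_h^\pi\|_\infty\le\epsilon_{\rm opt}\ \text{for all }h\},$$

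and its members have slack at most $\epsilon_{\rm opt}$. Our upper bound gives membership in $\Pi_1$, while our lower bound assumes only small slack. Both therefore hold under either definition.

### 2.2 Assumptions

**Assumption 2.1 (Bounded rewards).** All rewards lie in $[0,1]$.

**Assumption 2.2 (Coverage).** We have $d^\mu_{(h,s,a)}\ge d_m$ for every action $a$ and every pair $(h,s)$ that some policy can reach.

We ignore unreachable pairs, and write $\mathcal M_{d_m}$ for the instances $(\mu,M)$ that satisfy both assumptions. Throughout, $N=nd_m$ and $\iota=\log(2HSA/\delta)$.

### 2.3 Method: planning with a held-out fraction

The procedure $\mathrm{Split}(\rho)$ sets aside the last $\lceil\rho n\rceil$ episodes. It returns the empirically optimal policy of the remaining episodes, together with that policy's plug-in value on the held-out episodes.

## 3 Main results for planning and evaluation

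### 3.1 Upper bound

**Theorem 3.1.** There is an absolute constant $C$ such that the following holds for $(\mu,M)\in\mathcal M_{d_m}$, $\rho\in[1/H,1/2]$ and $N\ge CH^5S^2\iota$. With probability at least $1-\delta$, the output of $\mathrm{Split}(\rho)$ satisfies

$$\widehat\pi\in\Pi_1\Big(C\rho\sqrt{\frac{H^3\iota}{N}}\Big),\qquad |\widehat z-v^{\widehat\pi}|\le C\sqrt{\frac{H^2\iota}{\rho N}}.$$

With the same probability, $(\widehat\pi^\star,\widehat v^{\widehat\pi^\star})$ has slack zero and error at most $C\sqrt{H^3\iota/N}$.

Removing a fraction $\rho$ of the data moves each estimated transition by about $\sqrt\rho$ standard errors. The slack is nevertheless linear in $\rho$.

### 3.2 Information-theoretic lower bound

**Theorem 3.2.** There are absolute constants $c,H_0$ with the following property. Let $H\ge H_0$ and $\ell\ge1$ be integers, put

$$\Gamma=(\log H)^{c\ell},\qquad S_0=\exp\big(H^{1/\ell}(\log H)^c\big),$$

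and suppose $\Gamma\le H$. Let $\rho\in[1/H,1]$ and $0<d_m\le1/S_0$. Then there is $n_0=n_0(H,\ell,\rho,d_m)$ such that, for every $n\ge n_0$ and every procedure, some instance in $\mathcal M_{d_m}$ with $A=2$ and $S\le S_0$ satisfies

$$\mathbb P\left(\text{slack}\le\frac{\rho}{\Gamma}\sqrt{\frac{H^3}{N}}\ \ \text{and}\ \ \text{error}\le\frac1\Gamma\sqrt{\frac{H^2}{\rho N}}\right)\le0.1 .$$

This holds even if the procedure knows $\mu$ and the rewards.

**On optimality.** The parameter $\ell$ trades the size of the instance against the loss $\Gamma$.

- For $\ell=\lceil\sqrt{\log H}\rceil$, both $\Gamma$ and $\log S_0$ are $H^{o(1)}$. The two theorems then match within $H^{o(1)}$, even counting the factor $\iota$.
- For fixed $\alpha\in(0,1)$, large $H$ and $\ell=\lfloor\alpha\log H/(c\log\log H)\rfloor$, we get $\Gamma\le H^\alpha$ and $\log S_0\le(\log H)^{O(1/\alpha)}$.

## 4 Main results for episode complexity and local uniform OPE

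**Corollary 4.1.** Let $0\le\epsilon_{\rm opt}\le\sqrt H\epsilon$ and

$$n^\star=\frac{H^2}{d_m\epsilon^2}\min\Big\{H,\Big(\frac{H\epsilon^2}{\epsilon_{\rm opt}^2}\Big)^{1/3}\Big\}.$$

Say that a procedure *succeeds* if its slack is at most $\epsilon_{\rm opt}$ and its error is at most $\epsilon$.

1. If $n\ge C\iota\,(n^\star+H^5S^2/d_m)$, some procedure succeeds with probability at least $1-\delta$ on every instance in $\mathcal M_{d_m}$.
2. In the setting of Theorem 3.2, if $n_0\le n\le n^\star/\Gamma^2$, every procedure succeeds with probability at most $0.1$ on some instance.

Here $n_0$ depends on $\epsilon$ and $\epsilon_{\rm opt}$ only through their ratio. For each fixed ratio, the range in part 2 is therefore nonempty once $\epsilon$ is small.

*Proof.* Put $\rho=\max\{1/H,(\epsilon_{\rm opt}^2/H\epsilon^2)^{1/3}\}$. At $n=n^\star$,

$$\sqrt{H^2/\rho N}=\epsilon,\qquad \rho\sqrt{H^3/N}=\rho^{3/2}\sqrt H\,\epsilon\ge\epsilon_{\rm opt},$$

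with equality in the last step if $\rho>1/H$. Theorem 3.2 gives part 2. For part 1, apply Theorem 3.1 to $\widehat\pi^\star$ if $\rho=1/H$, and to $\mathrm{Split}(\min\{\rho,1/2\})$ otherwise. ∎

| Allowed slack | Method | Episode complexity, up to logarithms and $H^{o(1)}$ |
|---|---|---|
| $\epsilon_{\rm opt}\le\epsilon/H$ | plug-in, no splitting | $H^3/d_m\epsilon^2$ |
| $\epsilon_{\rm opt}=\epsilon$ | hold out a fraction $H^{-1/3}$ | $H^{7/3}/d_m\epsilon^2$ |
| $\epsilon_{\rm opt}=\sqrt H\epsilon$ | hold out one half | $H^2/d_m\epsilon^2$ |

Taking $\rho=1/H$ and $\widehat\pi=\widehat\pi^\star$ in Theorem 3.2 gives the next statement.

**Corollary 4.2.** In the setting of Theorem 3.2, for all large $n$, every estimator $\widehat z$ satisfies

$$|\widehat z-v^{\widehat\pi^\star}|>\Gamma^{-1}\sqrt{H^3/N}$$

with probability at least $0.9$ on some instance. Since $\widehat\pi^\star\in\Pi_1(0)$, the same lower bound holds for uniform OPE over $\Pi_1(\epsilon_{\rm opt})$ at every radius.

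## 5 Proof overview

For the upper bound, we write the plug-in value as an average over episodes plus a small remainder. The slack is then at most about $\rho$ times the sum of two differences between held-out and training averages. One is the optimism of the trained policy. The other is small by exchangeability.

For the lower bound, first consider $K$ Gaussian arms, a rare random subset of which is *planted* with a higher mean. The parameters can be tuned so that the best planted arm and the best ordinary arm have about the same empirical value. A nearly best arm is then planted with posterior probability bounded away from $0$ and $1$, so its true value cannot be determined. This competition between two populations of extremes is familiar from the random energy model (Derrida, 1981). It gains only a factor $\sqrt{\log K}$.

We iterate the competition. We place $m$ competitions in series and treat the result as a single arm of the next level. After $\ell$ levels, the value in doubt is about $m^\ell$, while the noise along a trajectory is about $m^{\ell/2}$. The logarithm of the size is only about $\ell m$. Thus the gains multiply across levels while the log-sizes add.

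The iteration amplifies any disagreement between the planner's score and the log-likelihood ratio by a factor of about $m$ per level. We therefore build an MDP whose Bellman recursion reproduces the likelihood recursion to polynomial accuracy. Three steps make this work.

1. Each threshold maximizes an exponentially weighted tail probability. This controls the whole tail without any limit theorem (Lemma C.1).
2. The exact recursion needs a large total weight, mostly on arms of tiny posterior probability. The contribution of these arms is almost deterministic. After replacing it by a constant, the remaining weights fit into transition probabilities (Lemmas C.3 and C.4).
3. By convexity, every nearly optimal policy puts substantial weight on an arm whose status is in doubt (Lemma C.5).

Finally, we run about $\rho H$ independent copies in series, each of length about $1/\rho$. Avoiding the doubtful arms costs slack proportional to the number of copies. Using them causes error proportional to the square root of that number.

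## 6 Discussion

**Why independent bandits do not suffice.** The Gaussian analogue of the usual hard instance has independent observations $X_h=\theta_h+Z_h$ for $h\le H$. The learned policy has value $\sum_h\theta_h\mathbf 1\{X_h>0\}$, and the plug-in estimate has bias of order $H$ at $\theta=0$. Consider a Stein correction in the spirit of Gupta and Rusmevichientong (2021):

$$\sum_h\Big(X_h\mathbf 1\{X_h>0\}-\frac{\sin(\omega X_h)}{\pi X_h}\Big),\qquad\omega=\sqrt{\log H}.$$

The mean of $Z_h\mathbf 1\{X_h>0\}$ is the standard normal density at $\theta_h$. The correction has mean $\frac1{2\pi}\int_{-\omega}^{\omega}e^{it\theta_h-t^2/2}dt$, which is within $e^{-\omega^2/2}$ of that density, and it is bounded by $\omega$. The root mean squared error is therefore $O(\sqrt{H\log H})$ for every $\theta$. This is the rate for a fixed policy, up to a logarithm.

**What remains open.** Theorem 3.2 needs quasi-polynomially many states. It does not determine the exponent when $S$ is bounded or polynomial in $H$. Its instances depend on $n$, and its threshold $n_0$ is not explicit. We have not optimized the burn-in of Theorem 3.1.

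## 7 Conclusion

We determined the worst-case exchange rate between fitting the offline data and knowing the value of the resulting policy. Between the two endpoints, the best possible product $\text{slack}\times\text{error}^2$ is $H^{7/2}/N^{3/2}$, up to logarithmic and $H^{o(1)}$ factors. Local uniform convergence is optimal at the endpoint of negligible slack, and data splitting is optimal along the rest of the curve.

# Appendix

The letter $C$ denotes absolute constants that may change from line to line, including in exponents.

## A Technical lemmas

**Lemma A.1 (Bernstein).** Let $|\xi|\le b$ and $\mathbb E\xi^2\le\sigma^2$. With probability at least $1-\delta$, the mean of $k$ independent copies of $\xi$ is within $\sqrt{2\sigma^2\log(2/\delta)/k}+2b\log(2/\delta)/k$ of $\mathbb E\xi$. The same holds for sampling without replacement from a finite population (Hoeffding, 1963, Theorem 4).

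**Lemma A.2 (Harris's inequality; see Esary et al., 1967).** If $E,E'$ are increasing events in finitely many independent real random variables, then $\mathbb P(E\cap E')\ge\mathbb P(E)\mathbb P(E')$.

**Lemma A.3 (Kolmogorov–Rogozin; Rogozin, 1961).** Let $\mathcal Q(\xi;\lambda)=\sup_z\mathbb P(z\le\xi\le z+\lambda)$. For independent $\xi_i$ and $\lambda>0$,

$$\mathcal Q\Big(\sum_i\xi_i;\lambda\Big)\le C\Big(\sum_i\big(1-\mathcal Q(\xi_i;\lambda)\big)\Big)^{-1/2}.$$

**Lemma A.4 (Le Cam; van der Vaart, 1998, Lemma 6.4 and Theorem 6.6).** Suppose $(Y_n,d\mathbb Q_n/d\mathbb P_n)$ converges in law under $\mathbb P_n$ to $(Y,L)$, with $\mathbb EL=1$. Then $\mathbb Q_n$ is contiguous to $\mathbb P_n$. Under $\mathbb Q_n$, the law of $Y_n$ converges to $\mathbb E[\mathbf 1\{Y\in\cdot\}L]$.

## B Proof of the upper bound: Theorem 3.1

### B.1 Some preparations

For a starting point $x=(h,s)$, write $V^\pi(x)=V_h^\pi(s)$, and let $d_c^{\pi,x}$ be the occupancy of $\pi$ started at $x$. Let $\mathrm{Var}_c(U)$ be the variance of the reward plus $U$ at the next state, given the cell $c$. For $U\in\{V^\pi,V^\star\}$,

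$$\sum_cd_c^{\pi,x}\,\mathrm{Var}_c(U)\le H^2.\tag{1}$$

Indeed, $W_t=H-\sum_{h\le t'<t}r_{t'}-U_t(s_t)$ is a submartingale under $\pi$ with values in $[0,H]$. Hence $\mathbb EW_{t+1}^2-\mathbb EW_t^2$ is at least the expected conditional variance at step $t$, and the sum telescopes.

Define the following function of an episode:

$$\psi^{\pi,x}=\sum_{t\ge h}\frac{d^{\pi,x}_{(t,s_t,a_t)}}{d^\mu_{(t,s_t,a_t)}}\big(r_t+V^\pi_{t+1}(s_{t+1})-Q^\pi_t(s_t,a_t)\big).$$

Its terms are martingale differences under $\mu$. By (1),

$$\mathbb E\psi^{\pi,x}=0,\qquad\mathbb E(\psi^{\pi,x})^2\le H^2/d_m,\qquad|\psi^{\pi,x}|\le H^2/d_m.\tag{2}$$

**Lemma B.1.** Build the empirical MDP from $n'$ episodes, with $N'=n'd_m\ge CH^2S\iota$. Let $\mathbb A$ denote the average over these episodes. With probability at least $1-\delta$:

1. for all $\pi$ and $x$, $\ |\widehat V^\pi(x)-V^\pi(x)-\mathbb A\psi^{\pi,x}|\le CH^3S\iota/N'$;
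2. for all $x$, $\ |\widehat V^{\widehat\pi^\star}(x)-V^{\widehat\pi^\star}(x)|\le C\sqrt{H^3\iota/N'}$.

*Proof.* Let $n_c$ be the number of visits to $c$. Given which episodes visit $c$, their rewards and next states there are i.i.d. Put $\beta=C\sqrt{S\iota/N'}$ and $\Delta_c(U)=\widehat r_c-r_c+(\widehat P_c-P_c)U$. Bernstein's inequality and a union bound give, for all $c$,

$$\Big|\frac{n_c}{n'd_c^\mu}-1\Big|,\ \ |\widehat r_c-r_c|,\ \ \|\widehat P_c-P_c\|_1\ \le\ \beta,\qquad|\Delta_c(V^\star)|\le C\sqrt{\frac{\mathrm{Var}_c(V^\star)\,\iota}{N'}}+\frac{CH\iota}{N'}.$$

The Bellman equations and the definition of $\psi$ give

$$\widehat V^\pi(x)-V^\pi(x)=\sum_cd_c^{\pi,x}\Delta_c(\widehat V^\pi),\qquad\mathbb A\psi^{\pi,x}=\sum_cd_c^{\pi,x}\frac{n_c}{n'd_c^\mu}\Delta_c(V^\pi).$$

The first identity implies $\|\widehat V^\pi-V^\pi\|_\infty\le2H^2\beta$. The two right sides therefore differ by at most $2H^3\beta^2+2H^2\beta^2$. This proves part 1.

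By (1) and Cauchy–Schwarz, the first identity also gives, for every $\pi$,

$$\|\widehat V^\pi-V^\pi\|_\infty\le C\sqrt{H^3\iota/N'}+H\beta\|\widehat V^\pi-V^\star\|_\infty.$$

Let $E$ be the larger of the left sides for $\pi^\star$ and $\widehat\pi^\star$. Then

$$V^\star-E\le\widehat V^{\pi^\star}\le\widehat V^{\widehat\pi^\star}\le V^{\widehat\pi^\star}+E\le V^\star+E.$$

So $E\le C\sqrt{H^3\iota/N'}+H\beta E$. Since $H\beta\le1/2$, part 2 follows. ∎

### B.2 Proof of Theorem 3.1

Rounding affects only constants, so assume $\rho n$ is an integer. Let $\mathbb A$, $\mathbb A_{\rm tr}$ and $\mathbb A_{\rm ho}$ average over all, training and held-out episodes. Put $\eta=\sqrt{H^2\iota/\rho N}$.

Apply Lemma B.1 to the three datasets. Since $N\ge CH^5S^2\iota$ and $\rho\ge1/H$, the remainder in part 1 is at most $C\rho\eta$ for the full and training data. It is at most $C\eta$ for the held-out data.

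*Error.* The policy $\widehat\pi$ is independent of the held-out data. By (2) and Lemma A.1,

$$|\mathbb A_{\rm ho}\psi^{\widehat\pi,x}|\le C\eta\quad\text{for all }x.\tag{3}$$

So the held-out estimate of $V_1^{\widehat\pi}$ is within $C\eta$ at every state. Estimating $d_1$ adds at most $CH\sqrt{\iota/\rho n}\le C\eta$.

*Slack.* Apply Lemma A.1 to $(\psi^{\pi,x})^2$, with a union bound over $x$ and the $A^{HS}$ deterministic policies. This gives

$$\mathbb A(\psi^{\pi,x})^2\le\frac{2H^2}{d_m}+\frac{CH^5S\iota}{d_mN}\le\frac{CH^2}{d_m}.$$

Condition on the unordered collection of all episodes. This fixes $\widehat\pi^\star$, and the held-out set is a uniform sample without replacement. Lemma A.1 gives

$$|(\mathbb A_{\rm ho}-\mathbb A)\psi^{\widehat\pi^\star,x}|\le C\eta\quad\text{for all }x.\tag{4}$$

The policy $\widehat\pi$ is optimal at every $x$ in the training MDP. Also $\mathbb A-\mathbb A_{\rm tr}=\rho(\mathbb A_{\rm ho}-\mathbb A_{\rm tr})=\frac\rho{1-\rho}(\mathbb A_{\rm ho}-\mathbb A)$. Therefore

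$$\begin{aligned}\widehat V^{\widehat\pi^\star}(x)-\widehat V^{\widehat\pi}(x)&\le\big(\widehat V^{\widehat\pi^\star}-\widehat V_{\rm tr}^{\widehat\pi^\star}\big)(x)+\big(\widehat V_{\rm tr}^{\widehat\pi}-\widehat V^{\widehat\pi}\big)(x)\\&\le\tfrac\rho{1-\rho}(\mathbb A_{\rm ho}-\mathbb A)\psi^{\widehat\pi^\star,x}+\rho(\mathbb A_{\rm tr}-\mathbb A_{\rm ho})\psi^{\widehat\pi,x}+C\rho\eta.\end{aligned}$$

Lemma B.1 for the training data gives $\mathbb A_{\rm tr}\psi^{\widehat\pi,x}\le C\sqrt{H^3\iota/N}$. Together with (3), (4) and $\eta\le\sqrt{H^3\iota/N}$, this bounds the right side by $C\rho\sqrt{H^3\iota/N}$.

The claim for $\widehat\pi^\star$ follows from part 2 of Lemma B.1 and $\|\widehat d_1-d_1\|_1\le C\sqrt{\iota/N}$. The latter holds because each initial state has probability at least $d_m$. Dividing $\delta$ by a constant completes the proof. ∎

## C A lower bound in a Gaussian model

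Set

$$G=H^{16},\qquad T=\log G,\qquad B=\lceil T^{C_0}\rceil,\qquad b_j=1+\frac2T-\frac j{T^2}\quad(0\le j\le\ell+1).$$

The absolute constant $C_0$ is chosen in Lemma C.4, and the constants $C$ of this appendix do not depend on it. Let $m,k\ge T$ be integers with $m^\ell\le H$.

For large $c$ and $H_0$, the hypothesis $\Gamma\le H$ gives $\ell+1\le T$ and $64(4B)^\ell\le H$. In particular, $1+1/T\le b_j\le1+2/T\le3/2$. The notation $o(1)$ refers to $H\to\infty$, uniformly in the other parameters.

### C.1 The tree and the prior

We define *nodes* and *slots* recursively.

- A level-$0$ node is a *leaf* $i$. It carries an observation $X_i=\theta_i+Z_i$, where the $Z_i$ are independent standard normal variables.
- A level-$j$ slot consists of $K_j$ level-$j$ nodes.
- A level-$(j+1)$ node consists of $m$ level-$j$ slots.

The whole model consists of $k$ level-$\ell$ slots, called *top slots*. Their nodes are called *roots*.

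Under the prior, all top slots are *planted*. In a planted level-$j$ slot, each node is planted independently with probability $q_j$. All slots of a planted node are planted, and nothing inside an unplanted node is planted. Finally, $\theta_i=\mathbf 1\{i\text{ is planted}\}$.

For a node or slot, let $\mathbb P_1$ and $\mathbb P_0$ be the laws when it is planted and unplanted. Let $\Lambda$ be the log-likelihood ratio of its observations. Write $q_j=1/(1+e^{\tau_j})$ and $\varphi(y)=\log(1+e^y)$. The *margin* of a level-$j$ node $u$ is $y_u=\Lambda_u-\tau_j$. The usual likelihood recursion on a tree reads

$$\Lambda_i=X_i-\tfrac12,\qquad\Lambda_I=K_j\log(1-q_j)+\sum_{u\in I}\varphi(y_u),\qquad\Lambda_u=\sum_{I\subset u}\Lambda_I,\tag{5}$$

for a leaf $i$, a level-$j$ slot $I$, and a higher node $u$ with its $m$ slots.

We choose the parameters level by level. For a level-$j$ node $u$, let $\tau_j$ maximize

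$$g_j(\tau)=e^{b_j\tau}\,\mathbb P_0(\Lambda_u\ge\tau).$$

A maximizer exists because $g_j$ is upper semicontinuous and vanishes at $\pm\infty$, as $\Lambda_u$ is a Lipschitz function of Gaussian variables. Put

$$p_j=\mathbb P_0(y_u\ge0),\qquad K_j=\Big\lceil\frac1{(1-q_j)p_j}\Big\rceil.$$

**Lemma C.1.** Let $u$ and $I$ be a node and a slot of level $j\le\ell$. Put $m_0=1$ and $m_j=m$ for $j\ge1$. Then:

1. $K_j\,\mathbb P_0(y_u\ge x)\le6Te^{-b_jx}$ for all real $x$;
2. $\mathbb E_0e^{b\Lambda_I}\le\exp(T^C)$ for $1\le b\le b_j-1/(2T^2)$;
3. $\log K_j\le m_jT^C$ and $K_j\,\mathbb E_0e^{b_jy_u}\le m_jT^C$.

*Proof.* Maximality of $\tau_j$ gives

$$\mathbb P_0(y_u\ge x)\le p_je^{-b_jx}\quad\text{for all real }x.\tag{6}$$

Since $\mathbb E_0e^{\Lambda_u}=1$,

$$e^{-\tau_j}=\mathbb E_0e^{y_u}\le\int e^x\min\{1,p_je^{-b_jx}\}\,dx=\frac{b_j}{b_j-1}p_j^{1/b_j}\le2Tp_j^{1/b_j}.\tag{7}$$

So $1/(1-q_j)=1+e^{-\tau_j}\le3T$ and $K_jp_j\le6T$. With (6), this proves part 1. Since $q_j\le e^{-\tau_j}$, (7) also gives $K_jq_j^2\le24T^3$.

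For part 2, note that $e^{\Lambda_I}$ is a product of $K_j$ independent copies of $Y=(1-q_j)(1+e^{y_u})$. The variable $U=Y-1$ has mean zero and satisfies $-q_j\le U\le e^{y_u}$. We have $(1+U)^b\le1+bU+U^2$ for $|U|\le1$, and $(1+U)^b\le4U^b$ for $U>1$. Hence

$$\mathbb E_0Y^b\le1+q_j^2+4\,\mathbb E_0\min\{e^{2y_u},e^{by_u}\}.$$

Integrating the tail bound of part 1 gives

$$\log\mathbb E_0e^{b\Lambda_I}\le24T^3+24T\Big(\frac2{2-b_j}+\frac b{b_j-b}\Big)\le T^C.$$

For part 3, put $b'=b_j+1/(2T^2)$. Then $\mathbb E_0e^{b'\Lambda_u}\le\exp(m_jT^C)$. For $j\ge1$ this is part 2 at level $j-1$, and for $j=0$ it is a Gaussian computation. Thus

$$g_j(x)\le\min\big\{e^{b_jx},\ \exp\big(m_jT^C-x/(2T^2)\big)\big\}.$$

On the other hand, (7) gives $g_j(\tau_j)\ge(2T)^{-2}$. It follows that $\tau_j\le m_jT^C$ and $1/p_j\le4T^2e^{b_j\tau_j}$, which bounds $\log K_j$.

The last display also shows that $g_j$ has integral at most $2$ outside an interval $[0,m_jT^C]$. Therefore $\mathbb E_0e^{b_j\Lambda_u}=b_j\int g_j\le m_jT^Cg_j(\tau_j)$. Multiply by $K_je^{-b_j\tau_j}$ and use $K_jp_j\le6T$. ∎

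Call a planted leaf *rich*. Call a planted higher node *rich* if at least $m/4$ of its slots contain a rich node with nonnegative margin.

**Lemma C.2.** With probability at least $1-e^{-1/2}$, a planted top slot contains a rich root with margin in $[0,1)$.

*Proof.* For an event $E$ about the observations of a level-$j$ node, $q_j\mathbb P_1(E)=(1-q_j)\mathbb E_0[e^{y_u};E]$. The definition of $K_j$, (6) and Lemma C.1 then give

$$1\le K_jq_j\mathbb P_1(y_u\ge0)\le12T^2,\qquad K_jq_j\mathbb P_1(0\le y_u<1)\ge1-e^{-1}.\tag{8}$$

Generate $\mathbb P_1$ from the noises $Z_i$ and one independent selection bit for each node below $u$. The events $\{y_u\ge0\}$ and $\{u\text{ rich}\}$ are increasing in these variables, so Lemma A.2 applies to them.

We show by induction that $\mathbb P_1(u\text{ rich})\ge1-e^{-m/25}\ge1/2$. This is trivial for leaves. Suppose it holds at level $j$. By Lemma A.2 and (8), each node of a planted level-$j$ slot is, independently, rich with nonnegative margin with probability at least $1/(2K_j)$. The slot contains such a node with probability at least $1-e^{-1/2}$. Hoeffding's inequality over the $m$ slots gives the claim at level $j+1$.

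For a root, Lemma A.2 gives $\mathbb P_1(y_u\ge0,\ u\text{ not rich})\le e^{-m/25}\,\mathbb P_1(y_u\ge0)$. By (8) and $m\ge T$,

$$K_\ell q_\ell\,\mathbb P_1(0\le y_u<1,\ u\text{ rich})\ge1-e^{-1}-12T^2e^{-m/25}\ge\tfrac12.$$

The lemma follows from the independence of the roots. ∎

### C.2 A planning objective that tracks the likelihood ratio

Let $\mathrm{ent}(w)=-w\log w-(1-w)\log(1-w)$ and $\mathcal W=\{0,1/G,\dots,1\}$. Define

$$\widetilde\varphi(y)=\max_{w\in\mathcal W}\{wy+\mathrm{ent}(w)\},$$

and let $w^*(y)$ be the smallest maximizer. We have

$$0\le\varphi(y)-\widetilde\varphi(y)\le\min\{e^y,2/G\},\qquad w^*(y)\le4\min\{1,e^y\}\,\mathbf 1\{y>-T-1\}.\tag{9}$$

For the first claim, $\varphi(y)-wy-\mathrm{ent}(w)$ is the Kullback–Leibler divergence of $\mathrm{Ber}(w)$ from $\mathrm{Ber}(\varphi'(y))$. Taking $w=0$ gives the bound $e^y$. Rounding $\varphi'(y)$ to $\mathcal W$ toward the nearer of $0$ and $1$, and bounding the divergence by the $\chi^2$ divergence, gives $2/G$.

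For the second claim, $\mathrm{ent}(w)\le w(T+1)$ on $\mathcal W$, so $w^*(y)=0$ for $y\le-T-1$. For larger $y$, concavity gives $w^*(y)\le\varphi'(y)+1/G\le4e^y$.

For a level-$j$ slot, define a constant and a centered residual by

$$\kappa_j=K_j\log(1-q_j)+K_j\mathbb E_0(\varphi-\widetilde\varphi)(y_u),\qquad R_I=\sum_{u\in I}\big[(\varphi-\widetilde\varphi)(y_u)-\mathbb E_0(\varphi-\widetilde\varphi)(y_u)\big].$$

Then (5) becomes

$$\Lambda_I=\kappa_j+\sum_{u\in I}\widetilde\varphi(y_u)+R_I.\tag{10}$$

The *planning objective* $F$ is the following function of a vector $x$ of leaf values. For a leaf, $F_i=\max\{x_i-\frac12,-G\}$. For a higher node, $F_u=\sum_{I\subset u}F_I$. For a level-$j$ slot,

$$F_I=\kappa_j+\max\Big\{\sum_{u\in I}\big[w_u(F_u-\tau_j)+\mathrm{ent}(w_u)\big]\ :\ w_u\in\mathcal W,\ \sum_{u\in I}w_u\le B\Big\}.\tag{11}$$

We regard $\Lambda$, $y$ and $R$ as functions of $x$ as well.

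Call a slot *overloaded* if $\sum_{u\in I}w^*(y_u)>B$. Define *regularity* recursively. Leaves are regular. A higher node is regular if all its slots are. A slot is regular if it is not overloaded and all its nodes with $y_u>-T-1$ are regular. Finally, put $\gamma=4^{-\ell-2}$.

**Lemma C.3.** Let $I$ be a top slot. Suppose that $x_i\ge1-G$ for all its leaves, and that $|R_{I'}(x)|\le2G^{-1/4}$ for $I'=I$ and all slots $I'$ inside it. Then $F_I(x)\le\Lambda_I(x)+\gamma$. If $I$ is regular at $x$, then also $F_I(x)\ge\Lambda_I(x)-\gamma$.

*Proof.* At the leaves, $F=\Lambda$. Put $e_0=2G^{-1/4}$ and $e_j=e_0+mBe_{j-1}$. We prove both inequalities for level-$j$ slots, with $e_j$ in place of $\gamma$, by induction.

For the upper bound, replacing $F_u$ by $\Lambda_u$ in (11) costs at most $mBe_{j-1}$, because the weights sum to at most $B$. Then drop the constraint on their sum and apply (10).

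For the lower bound, use the weights $w^*(y_u)$. In a regular slot they are feasible and supported on regular nodes, so the same replacement and (10) apply.

Finally, $e_\ell\le4G^{-1/4}(mB)^\ell\le4H^{-3}B^\ell\le\gamma$. ∎

Call a top slot *typical* if it is regular, all its leaves have $X_i\ge2-G$, and it and all slots inside it have $|R|\le G^{-1/4}$.

**Lemma C.4.** For a sufficiently large absolute constant $C_0$, a planted top slot is typical with probability $1-o(1)$.

*Proof.* *Residuals and leaves.* Under $\mathbb P_0$, the terms of $R_I$ are independent and bounded by $2/G$. By (9) and Lemma C.1, their total variance is at most

$$\int_{-\infty}^{\log(2/G)}2e^{2x}\cdot6Te^{-b_jx}\,dx\le CT/G,$$

where we used $G^{b_j-1}\le e^2$. Bernstein's inequality gives $\mathbb P_0(|R_I|>G^{-1/4})\le2\exp(-H^8/CT)$. Also $\mathbb P_0(X_i<2-G)\le e^{-G}$.

By Lemma C.1, a top slot contains at most $\exp(HT^C)$ slots and leaves. So the event $E$ that one of these bounds fails has $\mathbb P_0(E)\le\exp(-H^7)$. Hölder's inequality with exponent $b_{\ell+1}$, and part 2 of Lemma C.1, give

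$$\mathbb P_1(E)\le\exp(T^C)\,\mathbb P_0(E)^{1/(2T)}=o(1).$$

*Overload.* By (9) and Lemma C.1,

$$K_j\mathbb E_0w^*(y_u)\le24T(T+2)e^{(b_j-1)(T+1)}\le CT^2.$$

The weights are independent and lie in $[0,1]$, so $\mathbb P_0(I\text{ overloaded})\le\exp(CT^2-B)$. Hölder's inequality, with the moment of order $b_{j+1}+1/(2T^2)$ from Lemma C.1, gives

$$\mathbb E_0[e^{b_{j+1}\Lambda_I};\,I\text{ overloaded}]\le\exp\big(T^C-B/(4T^2)\big).\tag{12}$$

*Regularity.* For a level-$j$ slot put $a_j=\mathbb E_0[e^{b_{j+1}\Lambda_I};\,I\text{ irregular}]$, and put $a_{-1}=0$.

An irregular level-$j$ node has an irregular slot. Its slots are independent, and each has $\mathbb E_0e^{b_j\Lambda}\ge1$. With part 3 of Lemma C.1, this gives

$$K_j\mathbb E_0[e^{b_jy_u};\,u\text{ irregular}]\le m\,a_{j-1}\,K_j\mathbb E_0e^{b_jy_u}\le m^2T^Ca_{j-1}.\tag{13}$$

An irregular slot that is not overloaded contains an irregular node $u$ with $y_u>-T-1$. The factor of this node in $e^{b_{j+1}\Lambda_I}$ is at most $(1+e^{y_u})^{b_{j+1}}\le e^{b_j(y_u+T+2)}$. The product of the other factors is independent of $u$ and has mean at most $\exp(T^C)$. A union bound over $u$, together with (12), (13) and $m^2\le e^T$, yields

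$$a_j\le\exp(T^C)\big(e^{-B/(4T^2)}+a_{j-1}\big).$$

Since $\ell+1\le T$, iteration gives $a_\ell\le\exp(T^C-B/(4T^2))$. This is $o(1)$ for large $C_0$. Finally, $\mathbb P_1(I\text{ irregular})\le a_\ell^{1/b_{\ell+1}}$ by Jensen's inequality. ∎

### C.3 Nearly optimal plans cannot be evaluated

A *plan* for a top slot $I$ is an affine function $f(x)=\langle t,x\rangle+f(0)$ of its leaves, with $t\ge0$ and $f\le F_I$ everywhere. Write $\theta^{(u)}$ for $\theta$ restricted to the leaves of a root $u$, and put $D=\gamma(m/4)^\ell$.

**Lemma C.5.** Let $I$ be a typical top slot that contains a rich root $u$ with $y_u\ge0$. Every plan with $f(X)\ge F_I(X)-\gamma$ satisfies $\langle t,\theta^{(u)}\rangle\ge D$.

*Proof.* Put $m'=\lceil m/4\rceil$. Richness gives a subtree of planted nodes, rooted at $u$, in which every margin is nonnegative and every higher node has $m'$ children in distinct slots. Let $\xi\le\theta^{(u)}$ be the indicator vector of its leaves. Put $\lambda=(m')^{-\ell}$ and $X'=X-\lambda\xi$.

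On $[-1,\infty)$ we have $1/4\le\varphi'\le1$. By induction using (5), passing from $X$ to $X'$ lowers the margin of each level-$j$ node of the subtree by an amount between $\lambda(m'/4)^j$ and $\lambda(m')^j\le1$. All other margins are unchanged. Hence

$$\Lambda_I(X)-\Lambda_I(X')\ge4^{-\ell-1}=4\gamma.$$

At most one margin changes in each slot, so each residual changes by at most $2/G$. Lemma C.3 therefore gives its upper bound at $X'$ and its lower bound at $X$. We obtain

$$\lambda\langle t,\xi\rangle=f(X)-f(X')\ge F_I(X)-\gamma-F_I(X')\ge\Lambda_I(X)-\Lambda_I(X')-3\gamma\ge\gamma.$$

Since $t\ge0$, it follows that $\langle t,\theta^{(u)}\rangle\ge\gamma/\lambda\ge D$. ∎

**Theorem C.6.** Consider any randomized rule that sees $X$ and outputs a number $\zeta$ and a plan $f_I$ for each top slot. Under the prior, the probability that both

$$\sum_I\big(F_I(X)-f_I(X)\big)\le\frac{\gamma k}8\qquad\text{and}\qquad\Big|\zeta-\sum_If_I(\theta)\Big|\le\frac{D\sqrt k}T\tag{14}$$

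hold is $o(1)$, uniformly over rules.

*Proof.* Let $\mathcal U$ be the set of roots with margin in $[0,1)$. This set is a function of $X$. Let $t$ collect the coefficients of all the plans.

By Lemmas C.2 and C.4, each top slot is typical and contains a rich root of $\mathcal U$ with probability at least $1/3$. The slots are independent and $k\ge T$. So with probability $1-o(1)$, at least $k/4$ slots have this property.

If the first inequality in (14) holds, at most $k/8$ slots have $F_I(X)-f_I(X)>\gamma$. Lemma C.5 then gives at least $k/8$ roots $u\in\mathcal U$ with $\langle t,\theta^{(u)}\rangle\ge D$.

Given $X$ and the output of the rule, the vectors $\theta^{(u)}$ are independent, and root $u$ is planted with probability $\varphi'(y_u)$. We may therefore write $\theta^{(u)}=\chi_u\widetilde\theta^{(u)}$. Here $\chi_u\sim\mathrm{Ber}(\varphi'(y_u))$, the vector $\widetilde\theta^{(u)}$ is drawn from the posterior given that $u$ is planted, and all these variables are conditionally independent.

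Put $Y_u=\langle t,\widetilde\theta^{(u)}\rangle\ge\langle t,\theta^{(u)}\rangle$. Let $E$ be the event that $Y_u\ge D$ for at least $k/8$ roots of $\mathcal U$. We have shown that (14) occurs outside $E$ with probability $o(1)$.

Now condition on $X$, the output, all $\widetilde\theta^{(u)}$, and all $\chi_u$ with $u\notin\mathcal U$. This determines whether $E$ holds, and

$$\sum_If_I(\theta)=\text{constant}+\sum_{u\in\mathcal U}\chi_uY_u.$$

The remaining $\chi_u$ are independent, with means in $[1/2,3/4]$. On $E$, Lemma A.3 shows that this sum lies in any given interval of length $D/2$ with probability at most $C/\sqrt k$. The second inequality in (14) therefore has conditional probability at most $C(4\sqrt k/T+1)/\sqrt k=o(1)$. ∎

## D Proof of the lower bound: Theorem 3.2

### D.1 A decision network that computes $F$

We first build a layered two-action decision process with real-valued rewards. Each node and each slot has one entry state and one exit state. Where only one move is described, both actions make that move.

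**Leaves and nodes.** At leaf $i$, the action *pull* earns $x_i-\frac12$ and the action *bypass* earns $-G$. Both lead to the exit. A higher node runs its $m$ slots in series. The whole network runs the $k$ top slots in series.

**Slots.** A level-$j$ slot pays $B^{-j-1}\kappa_j$ on entry and then runs a *selection stage*.

Take a complete binary tree of depth $\lceil\log_2(K_j+1)\rceil$. Assign the $K_j$ nodes of the slot to distinct terminal vertices, and call the other terminal vertices *idle*. A node has capacity $G$, and an idle vertex has infinite capacity. The capacity of an internal vertex is the sum of those of its children.

The state records a vertex and a positive integer mass $\nu$. It starts at the top vertex with $\nu=BG$. At an internal vertex, the agent selects an integer split $\nu=\nu'+\nu''$ that respects the capacities of the children. It spells out this choice in $\lceil\log_2(BG+1)\rceil$ binary actions, and unused strings denote a fixed feasible split. The process moves to the first child with mass $\nu'$ with probability $\nu'/\nu$. Otherwise it moves to the second child with mass $\nu''$.

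On reaching node $u$ with mass $Gw$, the agent earns $B^{-j}(\mathrm{ent}(w)/w-\tau_j)$. It then enters $u$, and the mass is forgotten. From an idle vertex it follows a zero-reward path of the same length. All routes end at the exit of the slot.

**Value.** A deterministic policy for the selection stage reaches each node $u$ with probability $w_u/B$, where $(w_u)$ is feasible in (11). Every feasible vector arises in this way. By induction, the optimal value is $B^{-j}F_u$ for a level-$j$ node and $B^{-j-1}F_I$ for a level-$j$ slot.

It follows that every policy $\pi$, stochastic or not, earns $B^{-\ell-1}f_{\pi,I}(x)$ in top slot $I$ for some plan $f_{\pi,I}$. Put $f_\pi=\sum_If_{\pi,I}$. Then $\max_\pi f_\pi=\sum_IF_I$.

**Length and parameters.** By Lemma C.1, a level-$j$ selection stage takes at most $m_jT^C$ steps. So a top slot takes at most $m^\ell T^{C_1}/4$ steps, for an absolute constant $C_1$. Choose

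$$m=\max\big\{\lceil T\rceil,\ \lfloor(\rho T^{C_1+2})^{-1/\ell}\rfloor\big\},\qquad k=\Big\lfloor\frac H{m^\ell T^{C_1}}\Big\rfloor.$$

For large $c$, the hypotheses $\Gamma\le H$ and $\rho\ge1/H$ give $m^\ell\le H/T^{C_1+2}$. So $k\ge T$, as Appendix C requires. The network takes at most $H/4$ steps, and

$$T^{-C\ell}/\rho\le m^\ell\le T^{C\ell}/\rho.\tag{15}$$

**Size and coverage.** By Lemma C.1, the network has at most $\exp(mT^C)$ states. To reach a given state, it suffices to follow a prescribed route through at most $\ell+1$ selection stages, because every other slot is surely left through its exit. Under uniformly random actions, each reachable state therefore has probability at least $\exp(-mT^C)$. Finally, $m\le2TH^{1/\ell}$.

### D.2 The MDP

To create noise we use rare exits to absorbing states, as in the lower bound of Yin, Bai and Wang (2020).

Add absorbing states $s_+,s_-,s_\circ$. They pay $1/2$ per step, except that in the last $H'=\lfloor H/2\rfloor$ steps $s_+$ pays $1$ and $s_-$ pays $0$. The initial state is uniform over these three states and the entry of the network.

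At each network step the process leaves the network with probability $1/H$, whatever the action. Otherwise it follows the network transition. The probability of being in the network at step $h$ is thus

$$\alpha_h=\tfrac14(1-1/H)^{h-1}\in[1/8,1/4].$$

A process that leaves moves to $s_\circ$, unless the action was *pull*. A process that completes the network also moves to $s_\circ$.

The logging policy is uniform except at leaves. At a leaf $i$ located at step $h$, it pulls with the probability that gives this cell occupancy

$$d_i=64\alpha_h^2d_m\in[d_m,4d_m].$$

For large $c$ and $d_m\le1/S_0$, the bounds of Section D.1 show that this probability is at most $1/2$, that Assumption 2.2 holds, and that $S\le S_0$.

Put

$$\delta_i=\sqrt{\frac H{nd_i}},\qquad\sigma=\frac{H'}{16\sqrt{HN}},\qquad\text{so that}\qquad\alpha_h\cdot\frac{H'}2\cdot\frac{\delta_i}H=\sigma.\tag{16}$$

In the MDP $M_\theta$, pulling at leaf $i$ leads to $s_\pm$ with probability $(1\pm\theta_i\delta_i)/(2H)$.

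A network cell at step $h$ pays the deterministic reward $\frac12+\sigma\bar r/\alpha_h$, where $\bar r$ is its reward in the network at $x=0$. These rewards lie in $[0,1]$ for large $n$. Neither the rewards nor $\mu$ depend on $\theta$.

Write $\sigma'=\sigma B^{-\ell-1}$. By (16),

$$v^\pi=H/2+\sigma'f_\pi(\theta).\tag{17}$$

### D.3 Passing to the Gaussian model

Fix everything except $n$, and let $n\to\infty$. Let $\mathbb P_{n,\theta}$ be the law of the data under $M_\theta$. Let $n_i$ count the pulls at leaf $i$, and let $n_i^\pm$ count those that lead to $s_\pm$. Put

$$X_i^{(n)}=\delta_i(n_i^+-n_i^-).$$

Under $\mathbb P_{n,0}$, each coordinate has mean $0$ and variance $1$. Distinct coordinates are uncorrelated, because an episode leaves the network at most once. By the central limit theorem, $X^{(n)}$ converges in law to a standard normal vector. Since $\delta_i^2(n_i^++n_i^-)\to1$ in probability,

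$$\log\frac{d\mathbb P_{n,\theta}}{d\mathbb P_{n,0}}=\sum_i\big[n_i^+\log(1+\theta_i\delta_i)+n_i^-\log(1-\theta_i\delta_i)\big]=\langle\theta,X^{(n)}\rangle-\tfrac12\|\theta\|_2^2+o_{\mathbb P}(1).\tag{18}$$

With probability tending to one, every reachable cell is visited. On this event,

$$\widehat v^\pi=\widehat v_0+\sum_{c\text{ in the network}}\widehat d_c^\pi\Big[\frac{\sigma\bar r_c}{\alpha_h}+\frac{H'}2\big(\widehat P_c(s_+)-\widehat P_c(s_-)\big)\Big],$$

where $\widehat v_0=\frac H2+\frac{H'}2(\widehat d_1(s_+)-\widehat d_1(s_-))$ does not depend on $\pi$.

The difference $\widehat P_c(s_+)-\widehat P_c(s_-)$ vanishes except at pull cells, where it equals $X_i^{(n)}/(\delta_in_i)$. In probability, $n_i/(nd_i)\to1$ and $\widehat d^\pi\to d^\pi$ uniformly in $\pi$. By (16),

$$\sup_\pi\big|\widehat v^\pi-\widehat v_0-\sigma'f_\pi(X^{(n)})\big|=o_{\mathbb P}(\sigma').\tag{19}$$

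Suppose that for infinitely many $n$ some procedure satisfies, under every $M_\theta$,

$$\mathbb P_{n,\theta}\Big(\text{slack}\le\sigma'\frac{\gamma k}8\ \text{ and }\ \text{error}\le\sigma'\frac{D\sqrt k}T\Big)>0.1.\tag{20}$$

Let $\zeta_n$ be $(\widehat z-H/2)/\sigma'$, projected onto a compact interval that contains every value $f_\pi(\theta)$. The projection does not increase the error. The policies form a compact set. So along a subsequence, $(X^{(n)},\widehat\pi,\zeta_n)$ converges in law under $\mathbb P_{n,0}$ to some $(X,\pi,\zeta)$.

By (18) and Lemma A.4, under $\mathbb P_{n,\theta}$ the triple converges to the same law tilted by $\exp(\langle\theta,X\rangle-\|\theta\|_2^2/2)$. Under the tilted law, $X$ is normal with mean $\theta$ and identity covariance. The conditional law of $(\pi,\zeta)$ given $X$ does not depend on $\theta$. It therefore defines a randomized rule as in Theorem C.6, with plans $f_{\pi,I}$.

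By contiguity, (19) holds under every $\theta$. The inequalities (14) define a closed set of triples $(X,\pi,\zeta)$. So (17), (19), (20) and the portmanteau theorem show that the limiting rule satisfies (14) with probability at least $0.1$ for every $\theta$. Averaging over the prior contradicts Theorem C.6 once $H\ge H_0$.

Hence, for all large $n$, every procedure violates (20) for some $\theta$. It remains to evaluate the two thresholds. By (15), $\sigma\ge\sqrt{H/N}/48$, and the choices of $k$, $\gamma$, $D$ and $B$,

$$\sigma'\frac{\gamma k}8\ge\frac1{T^{C\ell}}\sqrt{\frac HN}\,\frac H{m^\ell}\ge\frac\rho{T^{C\ell}}\sqrt{\frac{H^3}N},\qquad\sigma'\frac{D\sqrt k}T\ge\frac1{T^{C\ell}}\sqrt{\frac HN}\sqrt{Hm^\ell}\ge\frac1{T^{C\ell}}\sqrt{\frac{H^2}{\rho N}}.$$

Since $T=16\log H$, we have $T^{C\ell}\le\Gamma$ for a sufficiently large absolute constant $c$. This proves Theorem 3.2. ∎
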